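# No Limitation on Parameter Dimension for Accurate Estimation with One-Bit Quantized Markov Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When independent and identically distributed observations pass through one fixed $R$-level quantizer, at most $R-1$ parameters can be estimated. It is shown that this limitation disappears for Markov observations. Consider any identifiable and regular $D$-parameter family of stationary Markov chains whose transition densities are analytic and complete. For every $D$, a single deterministic, memoryless one-bit quantizer makes the parameter globally identifiable, with uniformly nonsingular Fisher information, on any given compact parameter set. Such quantizers are generic. The distribution of $(8+o(1))\log_2D$ consecutive bits suffices, while $\log_2(D+1)$ bits are always necessary. If completeness is weakened to infinite rank, three levels suffice for every $D$, and two levels can fail even for $D=1$. If the rank is bounded, the estimable dimension is bounded as well.

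**Index Terms:** Fisher information matrix, identifiability, inestimable dimension for quantized data, Markov chains, one-bit quantization.

## I. Introduction

A sensor is often built with one quantizer, which is applied to every sample and never changed. A basic design question is how many parameters can be estimated from its output. Two criteria are standard. The Fisher information matrix (FIM) should be nonsingular, and distinct parameter values should produce distinct output distributions.

Zhang, Blum, Kaplan and Lu [1] proved that both criteria fail once the parameter dimension $D$ exceeds a number which they call the inestimable dimension for quantized data (IDQD). For a block of $L$ samples, each quantized to $R$ levels, this number is $R^L-1$ [1, Theorems 1 and 2]. If the samples are independent and identically distributed and share one quantizer, it drops to $R-1$ [1, Theorem 5]. For a one-bit quantizer the two values are $2^L-1$ and $1$.

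These impossibility results leave open which value describes a fixed quantizer applied to a signal with memory. Counting probabilities does not settle the matter. All $2^L-1$ of them are controlled by the same quantization region, so they cannot be adjusted separately. Indeed, two different Markov chains can have the same output distribution under every one-bit quantizer. This paper shows that, under a completeness condition, the estimable dimension nevertheless grows exponentially with $L$.

### A. Summary of Results

1. For every regular, identifiable family with analytic and complete transition densities, one fixed one-bit quantizer meets both criteria at every point of a compact parameter set, whatever its dimension. Blocks of $O(\log D)$ outputs suffice, which is the optimal order (Theorem 1).
2. Quantizers with this property contain an open dense set. Consequently, one quantizer can serve countably many models of unbounded dimension.
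3. If the transition densities are only assumed to have infinite rank, three levels suffice for every dimension (Theorem 2). Three cannot be replaced by two (Proposition 3).
4. If the rank is at most $r$, a fixed $R$-level quantizer identifies at most $(R+1)r^2$ parameters (Proposition 4). Independence is the case $r=1$.

### B. Related Work

Positive results are known for particular models. The arcsine law yields the coefficients of a scalar Gaussian autoregression of any order from the signs of its samples [2]. Rásonyi [3] identifies shift and scale parameters from quantized values. Qiu and Xie [4] show that one threshold identifies a specific photon-arrival model. Shi et al. [5] use the FIM to design quantizers for systems with memory. The results below cover a general nonlinear class and use no formula for the output probabilities.

For finite state spaces, the subject goes back to Blackwell and Koopmans [6], Gilbert [7] and Petrie [8]. Generic hidden Markov models are identifiable [9], and logarithmic windows suffice for their minimal realization [10]. Those results exclude an exceptional set of parameters. Here the model is prescribed, no parameter value is excluded, and only the quantizer is generic. Lemma 6 and Proposition 4 adapt the classical realization arguments of this literature. Completeness conditions are familiar from nonparametric identification with continuous observations [11].

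The count of $2D+1$ independent conditions in Lemma 1 comes from embedding theory, as in Takens [12], Sontag [13] and Alberti et al. [14]. In [13] and [14], the conditions come from $2D+1$ separately chosen experiments. The main task here is to obtain them from a single one.

### C. Notation and Organization

The *rows* and *columns* of a kernel $k$ are the functions $k(x,\cdot)$ and $k(\cdot,y)$. Its *rank* is the dimension of the span of its rows. For a measure $\mu$, write $k\mu=\int k(\cdot,y)\mu(dy)$ and $\mu k=\int k(x,\cdot)\mu(dx)$. The restriction of a function space $\mathcal V$ to a set $I$ is $\mathcal V|_I$. "Analytic" means real analytic.

Section II gives the model. Section III treats one-bit quantization, and Section IV removes the completeness condition. Section V concludes. The longer proofs are in the appendices.

## II. Quantized Markov System Model and Estimability

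Let $\mathcal X$ be $\mathbb R^d$ or the torus $\mathbb R^d/\mathbb Z^d$. Let $\Theta$ be a compact subset of an open set $\Theta_0\subset\mathbb R^D$. For $\theta\in\Theta_0$, the observations $X_1,X_2,\dots$ form a stationary Markov chain on $\mathcal X$ with marginal density $\pi_\theta>0$ and transition density $k_\theta$. Every row of $k_\theta$ is a probability density. Suppressing $\theta$, put
$$k_1=k,\qquad k_{a+1}(x,y)=\int k_a(x,z)k(z,y)\,dz .$$

**Assumption 1.** The functions $\pi$ and $k_a$ are twice differentiable in $\theta$, and they and these derivatives are jointly continuous in all variables. They and their first derivatives in $\theta$ are analytic in the state variables. Each row of $\nabla_\theta k$ is integrable with integral zero.

**Assumption 2.** For distinct $\theta,\theta'\in\Theta$, we have $k_\theta\ne k_{\theta'}$. For $\theta\in\Theta$ and $v\neq0$, the function $v^T\nabla_\theta k_\theta$ is not identically zero.

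Assumption 2 asks only that the two criteria hold before quantization.

An $R$-level quantizer $\gamma$ is a measurable partition $A_1,\dots,A_R$ of $\mathcal X$, with $\gamma(x)=i$ on $A_i$. The receiver sees $\gamma(X_1),\gamma(X_2),\dots$. Let $P_\theta$ be the probability vector of $L$ consecutive outputs. Its FIM is
$$\mathbf J(\theta)=\sum_{\mathbf s:\,P_\theta(\mathbf s)>0}\frac{\nabla P_\theta(\mathbf s)\,\nabla P_\theta(\mathbf s)^T}{P_\theta(\mathbf s)} .$$

**Definition 1 (Estimability).** The model is *estimable with window $L$* under $\gamma$ if there is $\kappa>0$ such that, for all $\theta,\theta'\in\Theta$,
$$\|P_\theta-P_{\theta'}\|_1\ge\kappa\|\theta-\theta'\|\qquad\text{and}\qquad \mathbf J(\theta)\succeq\kappa^2\mathbf I. \tag{1}$$

**Proposition 1.** Suppose that (1) holds and that the strong mixing coefficients of the chain have a sum bounded over $\Theta$. Then there is an estimator based on $n$ outputs with $\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2=O(1/n)$.

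*Proof.* Let $\hat P$ be the vector of empirical block frequencies, and let $\hat\theta$ minimize $\|P_{\hat\theta}-\hat P\|_1$ over $\Theta$. Then $\kappa\|\hat\theta-\theta\|\le2\|\hat P-P_\theta\|_1$. Each entry of $\hat P$ is unbiased and has variance $O(1/n)$. ∎

Fix any bounded open cube $Q\subset\mathcal X$. The quantizers with $A_1,\dots,A_{R-1}\subset Q$, taken modulo null sets, form a complete metric space under the distance $\sum_{i<R}\operatorname{vol}(A_i\triangle\tilde A_i)$. A property is *generic* if it holds on an open dense subset of this space.

## III. One-Bit Quantization and Complete Transition Densities

### A. Estimability in Every Dimension

A family of functions is *total* if the only measurable $h$ for which every $\phi h$, with $\phi$ in the family, is integrable with integral zero is $h=0$ almost everywhere.

**Definition 2 (Completeness).** The kernel $k$ is *complete* if, for every nonempty open set $B$ and finite set $I$, the members of $\operatorname{span}\{k(x,\cdot):x\in B\}$ that vanish on $I$ form a total family, and the same holds for columns.

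This strengthens ordinary statistical completeness by prescribing finitely many zeros. It implies infinite rank, since at finite rank a suitable $I$ leaves only the zero function.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $k_\theta$ be complete for all $\theta\in\Theta$. Let $\ell$ be the least positive integer with $2^\ell\ge(6\ell+8)D$. Then the model is estimable with window
$$L=8\ell+11=(8+o(1))\log_2D$$
under a generic one-bit quantizer. The region $A_1$ can be chosen to be a finite union of boxes.

*Proof.* See Appendices A–C. ∎

If $\Theta$ has nonempty interior, [1, Theorem 2] requires $L\ge\log_2(D+1)$, even when every sample has its own one-bit quantizer. The window is therefore optimal within a factor of $8+o(1)$ for every such model.

Baire's theorem gives the following consequence.

**Corollary 1.** For any countable collection of models on $\mathcal X$ satisfying the hypotheses of Theorem 1, there is a single one-bit quantizer under which all of them are estimable.

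The proof of Theorem 1 replaces the region $A_1$ by a complex measure with finite support. Output probabilities then become matrix products. If the measures that confuse two parameter values had small codimension, one could move within that set to a measure whose matrix realization is minimal. Perturbing this measure forces an identity between the two transition densities, which completeness rules out. A dimension count and an approximation argument then give a deterministic quantizer.

### B. Remarks and Examples

**Proposition 2.** An analytic kernel $k$ is complete in each of the following cases.

1. $\mathcal X=\mathbb R^d$ and $k(x,\cdot)$ is the $\mathcal N(F(x),\Sigma)$ density, where $F$ is analytic and injective and $\Sigma\succ0$.
2. $\mathcal X$ is the torus, and the integral operator with kernel $k$ and its transpose are injective on distributions.

*Proof.* See Appendix D. ∎

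*Example 1.* Let $X_{n+1}=F_\theta(X_n)+Z_n$ with independent nondegenerate Gaussian noise.

First take $F_\theta(x)=Wx+b$, with $W$ stable and invertible. All densities are Gaussian, and Assumption 1 holds. One bit per $d$-dimensional sample thus suffices to estimate $W$, $b$ and the noise covariance at rate $n^{-1/2}$.

For a scalar nonlinear example, take
$$F_\theta(x)=\sum_{i=1}^D\theta_i\tanh(x-i),\qquad\theta_i>0 .$$
Since $F_\theta$ is bounded, Doeblin's condition holds. The transition operator on $L^1$ is smooth in $\theta$, and hence so is $\pi_\theta$. The identities $\pi=\pi k$ and $k_{a+1}=k_ak$, with their Gaussian factors, give the pointwise regularity in Assumption 1. The map $F_\theta$ is increasing, and its summands are linearly independent. By Corollary 1, one subset of $(0,1)$ serves for all $D$ and all compact parameter sets at once.

The region cannot always be a half-line. In a scalar Gaussian autoregression with unknown mean and variance, rescaling the process about the threshold leaves the output unchanged.

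## IV. Estimability without Completeness

### A. Transition Densities of Infinite Rank

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $k_\theta$ have infinite rank for all $\theta\in\Theta$. Then the model is estimable with window $16D+2$ under a generic three-level quantizer.

*Proof.* See Appendix E. ∎

*Example 2.* On the circle, with $\Theta=[0,1]$, $\Theta_0=(-\frac14,\frac54)$ and $\pi_\theta=1$, let
$$h(x,y)=\sum_{j\ge1}3^{-j}\cos(2\pi jx)\sin(2\pi jy),$$
$$k_\theta(x,y)=1+(1-\theta)h(x,y)+\theta h(y,x).$$
This one-parameter model satisfies the hypotheses of Theorem 2.

**Proposition 3.** In Example 2, the values $\theta=0$ and $\theta=1$ give the same output process under every one-bit quantizer.

*Proof.* At both values $k_2\equiv1$, because sines are orthogonal to cosines. For a finite set $S$ of times, $\Pr(X_i\in A_1\text{ for all }i\in S)$ therefore factors over the maximal runs of consecutive times in $S$. The two chains are time reversals of each other, so each factor is the same for both. These probabilities determine the output distribution. ∎

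### B. Transition Densities of Finite Rank

**Proposition 4.** Let Assumption 1 hold, let $\Theta$ have nonempty interior, and let every $k_\theta$ have rank at most $r$. If the output process of some $R$-level quantizer identifies $\theta$, then $D\le(R+1)r^2$.

*Proof.* See Appendix F. ∎

## V. Conclusion

For analytic Markov models, the limitation that a fixed quantizer places on the parameter dimension is a finite-rank phenomenon. Infinite rank removes it with three levels. Completeness removes it with one bit and a window of optimal logarithmic order. The proofs give no quantitative control of $\kappa$ or of the number of boxes, both of which depend on the model. These quantities, and the best constant in the window length, remain to be determined.

## Appendix A: Reduction to an Algebraic Condition

Both criteria can be treated together. Let
$$\mathcal B=\{(\theta,v,t):\ \theta\in\Theta,\ \|v\|=1,\ t\ge0,\ \theta+tv\in\Theta\}.$$
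This is a compact subset of a manifold of dimension $2D$. Given $\omega=(\theta,v,t)\in\mathcal B$ and a quantity depending on the parameter, write $h$ for its value at $\theta$ and $h'$ for its value at $\theta+tv$. Put $\partial h=(h'-h)/t$ if $t>0$, and $\partial h=v^T\nabla h$ if $t=0$. Then
$$h'=h+t\,\partial h,\qquad \partial(gh)=(\partial g)h+g'\,\partial h. \tag{2}$$
If $h$ is $C^2$ in the parameter, then $\partial h$ is $C^1$ in $\omega$. Assumption 2 says that $\partial k\not\equiv0$ for every $\omega$.

A *pattern* prescribes outputs $i_0,\dots,i_s<R$ at times separated by gaps $a_1,\dots,a_s$. Its probability is
$$\Phi=\int\pi(x_0)\prod_{j=1}^sk_{a_j}(x_{j-1},x_j)\prod_{j=0}^sf_{i_j}(dx_j), \tag{3}$$
where $f_i$ is Lebesgue measure on $A_i$. The same formula defines a homogeneous polynomial in arbitrary complex measures $f_1,\dots,f_{R-1}$ on $Q$. Let $\mathcal M$ be the space of finitely supported complex measures on $Q$. **From now on, $c=2D$.**

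**Lemma 1.** Fix a set of patterns that fit in a window of length $L$. Suppose that, for each $\omega\in\mathcal B$, there is a $(c+1)$-dimensional subspace of $\mathcal M^{R-1}$ in which the polynomials $\partial\Phi$ have no common zero except $0$. Then the model is estimable with window $L$ under a generic $R$-level quantizer. The regions $A_1,\dots,A_{R-1}$ can be chosen to be finite unions of boxes.

*Proof. Step 1: a common grid.* Divide $Q$ into dyadic cubes. In the subspace belonging to $\omega$, replace each unit atom by the uniform probability measure on its cube. The function $\max_\Phi|\partial\Phi|$ has a positive minimum on the unit sphere of the subspace. By continuity, this persists after the replacement, for all sufficiently fine grids and all points in a neighborhood of $\omega$. Since $\mathcal B$ is compact, every sufficiently fine grid works for all $\omega$.

Identify the tuples of step densities on such a grid with $\mathbb C^M$. For each $\omega$, the common zeros form a cone that meets a $(c+1)$-dimensional subspace only at $0$. This cone has dimension at most $M-c-1$. Its set $Z_\omega$ of real points has real dimension at most $M-c-1$ as well.

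*Step 2: the union of the $Z_\omega$ is null.* The coefficient vector $\lambda(\omega)$ of the polynomials $\partial\Phi$ is $C^1$ in $\omega$. Consider all pairs $(\lambda,f)$ such that $f$ is a real zero of the system with coefficients $\lambda$, and the real zero set of that system has dimension at most $M-c-1$. These pairs form a semialgebraic set.

By $C^1$ cell decomposition [16, Chs. 4 and 7], this set is a finite union of sets
$$\{(\lambda,\psi(\lambda,s)):\lambda\in C,\ s\in(0,1)^e\},$$
where $C$ is a $C^1$ submanifold, $\psi$ is $C^1$, and $e\le M-c-1$. Hence $\bigcup_\omega Z_\omega$ is covered by finitely many locally Lipschitz images of subsets of $\mathcal B\times(0,1)^e$. Its Hausdorff dimension is at most $M-1$.

*Step 3: deterministic regions.* Approximate any given quantizer by real step densities $(f_i)$ outside this null set, with $f_i>0$ and $\sum_if_i<1$. Subdivide the grid further. In each small cube, assign to $A_1,\dots,A_{R-1}$ disjoint slabs of relative volumes $f_1,\dots,f_{R-1}$.

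As the subdivision is refined, the resulting measures and their products converge weakly to those of $(f_i)$. After applying $\partial$, the integrands in (3) are jointly continuous in $\omega$ and the state variables. Thus $\partial\Phi$ converges uniformly on $\mathcal B$. We obtain quantizers made of boxes, arbitrarily close to the given one, with
$$\kappa:=\min_{\omega\in\mathcal B}\max_\Phi|\partial\Phi|>0 .$$
This condition is open, because the integrands are uniformly bounded.

By inclusion–exclusion, $P_\theta$ is $C^2$. Each $\Phi$ is a sum of entries of $P_\theta$, so $\|\partial P\|_1\ge\kappa$. For $t>0$, this is the first inequality in (1). For $t=0$, zero entries of $P_\theta$ have zero gradient, and the Cauchy–Schwarz inequality gives $v^T\mathbf Jv\ge\|\partial P\|_1^2\ge\kappa^2$. ∎

## Appendix B: Algebraic and Analytic Tools

Call a subset $Y$ of a complex vector space *large* if the following holds. For every $f\in Y$ and every $(c+1)$-dimensional subspace $E$, there are nonzero $g_m\to0$ in $E$ with $f+g_m\in Y$.

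**Lemma 2.** Let $Z$ be the common zero set of homogeneous polynomials of positive degree. If $Z$ contains a nonzero point of every $(c+1)$-dimensional subspace, then $Z$ contains a large set $Y$ with $0\in Y$.

*Proof.* For a finite-dimensional subspace $F$, let $Z_F$ be the union of the irreducible components of $Z\cap F$ of codimension at most $c$ in $F$. There is such a component, since otherwise some $(c+1)$-dimensional subspace of $F$ would meet $Z$ only at $0$. The components are cones, so $0\in Z_F$.

We use the affine dimension theorem [15, Prop. I.7.1]: intersecting an irreducible variety of codimension at most $c$ with an affine subspace gives only components of codimension at most $c$ in that subspace. In particular, $Z_G\cap F\subset Z_F$ whenever $F\subset G$.

Let $Y$ consist of the points that lie in $Z_F$ for every $F$ containing them. Then
$$Y\cap F=\bigcap_{G\supset F}(Z_G\cap F).$$
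This is a directed decreasing family of algebraic sets, so its intersection equals one of its members. Every component of $Y\cap F$ therefore has codimension at most $c$. Taking $F\supset f+E$, we find that every component of $Y\cap(f+E)$ has positive dimension. Such a complex variety has no isolated point. ∎

Large sets have two useful properties.

**(L1)** If $f\in Y\subset\mathcal M$ and $J_0\subset Q$ has $N+c$ points, where $N\ge1$, then there are $g_m\to0$ with $f+g_m\in Y$ and with a common support $J\subset J_0$ satisfying $|J|\ge N$.

Indeed, label the points of $J_0$ by distinct numbers, and let $E$ consist of the value vectors of polynomials of degree at most $c$. A nonzero such vector has at most $c$ zeros. Pass to a subsequence to fix the support.

**(L2)** At any $f\in Y$, the differentials of the polynomials that vanish on $Y$ span a space of dimension at most $c$.

Otherwise $c+1$ differentials would be independent on some $(c+1)$-dimensional $E$. The inverse function theorem would then isolate $f$ in $Y\cap(f+E)$.

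New points of $Q$ will be chosen one at a time, each avoiding finitely many null sets, including the points already in use. We call such points *general*. A nonzero analytic function vanishes only on a null set, so we may require the following.

**(G1)** For a given finite-dimensional space $\mathcal V$ of analytic functions, a given finite set $I$, and every subset $J$ of the new points,
$$\dim\mathcal V|_{I\cup J}=\min\{\dim\mathcal V,\ \dim\mathcal V|_I+|J|\}.$$

**(G2)** For an analytic kernel of infinite rank, the new columns are independent modulo any given finite-dimensional space. The same holds for rows.

**(G3)** A given nonzero analytic function on $\mathcal X^2$ is nonzero at every pair of distinct new points.

For (G2), take a finitely supported measure $\mu$ that annihilates the given space and the earlier columns, but not all columns. Then choose the next point outside the zero set of $\mu k$.

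**Lemma 3.** Let $\alpha^p$ and $\beta^q$ be parameter-dependent functions, linear in finite-dimensional vectors $p$ and $q$. Suppose that they and their images under $\partial$ are analytic, and that each family spans more than $4c$ dimensions at $\theta$. If the functions $\partial(\alpha^p\beta^q)$ span at most $c$ dimensions, then they all vanish identically.

*Proof.* Let $a_x$ and $b_x$ be the functionals $p\mapsto\alpha^p(x)$ and $q\mapsto\beta^q(x)$. The matrices
$$T_x=\partial a_x\otimes b_x+a_x'\otimes\partial b_x$$
have rank at most two and span at most $c$ dimensions. Their column spaces therefore lie in one space of dimension at most $2c$. The same is true of their row spaces.

If $T_x\not\equiv0$, choose $4c+1$ general points. At these points $T_x\ne0$, the $a_x$ are independent, and the $b_x$ are independent. If $\partial a_x$ is a multiple of $a_x$, the column space of $T_x$ contains $a_x$. Otherwise $\partial a_x$ and $a'_x=a_x+t\,\partial a_x$ are independent, and the row space contains $b_x$. Each alternative occurs at most $2c$ times, a contradiction. ∎

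## Appendix C: Proof of Theorem 1

Fix $\omega\in\mathcal B$. A *word* is a string over $\{1,2\}$, whose letters are time gaps. For $f\in\mathcal M$, define
$$\alpha_\emptyset=\pi,\quad\alpha_{ua}=(\alpha_uf)k_a,\qquad\beta_\emptyset=1,\quad\beta_{aw}=k_a(\beta_wf).$$
Let $\Phi_w$ be the polynomial (3) of the pattern of ones with gaps $w$. Then
$$\Phi_{uw}(f)=\int\alpha_u\beta_w\,df. \tag{4}$$
Words of length at most $4\ell+5$ fit in a window of length $8\ell+11$. By Lemmas 1 and 2, it suffices to rule out a large set $Y\ni0$ on which
$$\partial\Phi_w=0\qquad\text{for all }|w|\le4\ell+5. \tag{5}$$
Suppose that such a set exists.

### 1) Admissible supports

If $\partial k$ has finite rank, let $\mathcal C$ and $\mathcal R$ be its column and row spaces. Otherwise let both be zero. Call a finite set $I$ *admissible* if, as $z$ ranges over $I$,

- the columns $k(\cdot,z)$ are independent;
- the columns $k'(\cdot,z)$ are independent modulo $\mathcal C$;
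- the rows $k(z,\cdot)$ are independent modulo $\mathcal R$.

By (G2), adding general points preserves admissibility.

**Lemma 4.** If $I$ is admissible, the $2|I|$ columns $k_a(\cdot,z)$, with $a\in\{1,2\}$ and $z\in I$, are independent. So are the corresponding rows.

*Proof.* Suppose that $k\mu+k_2\nu=0$, with $\mu,\nu$ supported on $I$. Put $h=k\nu$. Every combination $\phi$ of rows that vanishes on $I$ satisfies $\int\phi h=-\int\phi\,d\mu=0$. The first integral converges absolutely because $k_2$ is finite. Completeness gives $h=0$, so $\nu=0$ and then $\mu=0$. The argument for rows is symmetric. ∎

### 2) A minimal realization with short words

Let $\mathcal U_i(f)$ and $\mathcal V_i(f)$ be the spans of the $\alpha_w$ and of the $\beta_w$ with $|w|\le i$, at the parameter $\theta$.

**Lemma 5.** Some $f\in Y$ has an admissible support $I$ with $|I|>4c$ and
$$\mathcal U_{2\ell+1}(f)|_I=\mathcal V_{2\ell+1}(f)|_I=\mathbb C^I.$$

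*Proof.* We give the argument for $\mathcal V$. The one for $\mathcal U$ is symmetric, and the points are chosen general for both.

*Growth.* We claim that, for each $i\geq0$, some $f\in Y$ has an admissible support $I$ with
$$|I|\le2^i+(i+1)c,\qquad\dim\mathcal V_i(f)|_I\ge2^i. \tag{6}$$
For $i=0$, apply (L1) at $0$ with $N=1$.

Given (6), Lemma 4 shows that $\dim\mathcal V_{i+1}(f)\ge2^{i+1}$. Apply (L1) with $N=2^i$ and general $J_0$. By (G1), $\dim\mathcal V_{i+1}(f)|_{I\cup J}\ge2^{i+1}$. This inequality persists for $f+g_m$ when $m$ is large, which proves (6) for $i+1$.

*Removal of the defect.* Take $f$ and $I$ from (6) with $i=\ell$, and put $e=(\ell+1)c$. The definition of $\ell$ gives $2^\ell\ge3e+c$.

Let $\mathcal N$ be the space of measures on $I$ that annihilate $\mathcal V_{\ell+1}(f)$. Then $\dim\mathcal N\le e$. The members of $\mathcal V_{\ell+1}(f)$ that vanish on $I$ form a space of dimension at least $2^\ell-e\ge2e+c$. By (G1) and Lemma 4, a general set $J_0$ of $2e+c$ points has two properties:

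(a) Every measure on $I\cup J_0$ that annihilates $\mathcal V_{\ell+1}(f)$ lies in $\mathcal N$.

(b) The map $\Lambda(\mu,\nu)=(\mu k+\nu k_2)|_{I\cup J}$ is injective on $\mathcal N\times\mathcal N$ whenever $J\subset J_0$ and $|J|\ge2e$.

Apply (L1) with $N=2e$, and put $f_m=f+g_m$. For $\ell+1\le i\le2\ell+1$, let $\mathcal N_{i,m}$ be the space of measures on $I\cup J$ that annihilate $\mathcal V_i(f_m)$. Along a subsequence, each of these spaces has a constant dimension $e_i$ and converges in the Grassmannian. By (a), the limits lie in $\mathcal N$. In particular, $e_{\ell+1}\le e$.

If $\mu\in\mathcal N_{i+1,m}$ and $a\in\{1,2\}$, then $(\mu k_a)f_m\in\mathcal N_{i,m}$, because
$$\int\beta_w\,(\mu k_a)\,df_m=\int\beta_{aw}\,d\mu=0\qquad(|w|\le i).$$
All weights of $f_m$ on $I\cup J$ are nonzero. Hence $\Lambda$ has rank at most $e_i$ on $\mathcal N_{i+1,m}\times\mathcal N_{i+1,m}$. This bound passes to the limit, where (b) gives $2e_{i+1}\le e_i$.

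Since $e<2^\ell$, it follows that $e_{2\ell+1}=0$. Thus $f_m$ has the required spanning property. Its support is admissible and has at least $2^\ell>4c$ points. ∎

### 3) An identity on finite supports

Let $\boldsymbol\alpha(x)$ be the column vector and $\boldsymbol\beta(x)$ the row vector with entries $\alpha_w(x)$ and $\beta_w(x)$, for $|w|\le2\ell+2$. On a given finite set, let $\mathbf A$ have columns $\boldsymbol\alpha(x)$, let $\mathbf B$ have rows $\boldsymbol\beta(x)$, and let $\mathbf K=[k(x,y)]$.

**Lemma 6.** Let $f\in Y$. Suppose that, on its support, $\mathbf A$ has full column rank and $\mathbf B$ has full row rank. Then $\mathbf A'$ has full column rank, and there are square matrices $\mathbf S,\mathbf T$ with
$$\partial\mathbf B=\mathbf S\mathbf B,\qquad\partial\mathbf A=-\mathbf A'\mathbf T,\qquad\partial\mathbf K=\mathbf S\mathbf K-\mathbf K'\mathbf T. \tag{7}$$

*Proof.* Let $\mathbf F$ be the invertible diagonal matrix of weights of $f$. By (4) and (5),
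$$\partial(\mathbf{AFB})=0,\qquad\partial(\mathbf{AFKFB})=0 .$$
The first identity gives $\mathbf A'\mathbf F\mathbf B'=\mathbf{AFB}$, so $\mathbf A'$ has full column rank. It also reads
$$(\partial\mathbf A)\mathbf{FB}+\mathbf A'\mathbf F\,\partial\mathbf B=0 .$$
A left inverse of $\mathbf A'\mathbf F$ gives $\partial\mathbf B=\mathbf{SB}$ for some $\mathbf S$. Substituting and cancelling $\mathbf B$ gives $\partial\mathbf A=-\mathbf A'\mathbf T$, with $\mathbf T=\mathbf{FSF}^{-1}$. The second identity becomes
$$\mathbf A'\mathbf F\,(-\mathbf{SK}+\partial\mathbf K+\mathbf K'\mathbf T)\,\mathbf{FB}=0 ,$$
and the outer factors cancel. ∎

### 4) The contradiction

Fix $f$ and $I$ from Lemma 5. Write $\mathbf A_I,\mathbf B_I$ for the matrices on $I$.

*Step 1: a common multiplier.* For constant vectors $p,q$ with $p\mathbf A'_I=0$ and $\mathbf B_Iq=0$, put $\alpha^p=p\boldsymbol\alpha$ and $\beta^q=\boldsymbol\beta q$. By (7), the functions $\alpha^p,\partial\alpha^p,\beta^q,\partial\beta^q$ all vanish on $I$. Also, $\mathbf A_I=\mathbf A'_I(\mathbf I+t\mathbf T)$ has the same rank as $\mathbf A'_I$, so their left kernels coincide.

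By Lemma 5, $\mathcal V_{2\ell+2}(f)$ contains all $2|I|$ columns of Lemma 4. Hence the $\beta^q$ span at least $|I|>4c$ dimensions. So do the $\alpha^p$.

The polynomial $\sum_{u,w}p_uq_w\,\partial\Phi_{uw}$ vanishes on $Y$. Its differential at $f$ in the direction $g$ is
$$\int\partial(\alpha^p\beta^q)\,dg+\int\partial\big(\dot\alpha^p\beta^q+\alpha^p\dot\beta^q\big)\,df ,$$
where dots denote derivatives with respect to the measure in that direction. The second integrand vanishes on $I$. By (L2) and Lemma 3,
$$\partial(\alpha^p\beta^q)\equiv0\qquad\text{for all such }p,q. \tag{8}$$

Choose $p_0,q_0$ with $\alpha^{p_0}\beta^{q_0}\not\equiv0$. Let $O$ be the open set where this product is nonzero. Its complement is null. By (8), $(\alpha^{p_0})'(\beta^{q_0})'=\alpha^{p_0}\beta^{q_0}$, so $(\alpha^{p_0})'\ne0$ on $O$.

Put $\rho=\partial\beta^{q_0}/\beta^{q_0}$ on $O$. Using (8) first with $q=q_0$ and then with $p=p_0$ gives
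$$\partial\alpha^p=-\rho\,(\alpha^p)',\qquad\partial\beta^q=\rho\,\beta^q .$$
These hold for all $p$ and $q$ in the two kernels. Therefore, on $O$,
$$\begin{aligned}\partial\boldsymbol\beta(x)&=\rho(x)\boldsymbol\beta(x)+\sum_{z\in I}\sigma_z(x)\boldsymbol\beta(z),\\ -\partial\boldsymbol\alpha(y)&=\rho(y)\boldsymbol\alpha'(y)+\sum_{z\in I}\tau_z(y)\boldsymbol\alpha'(z).\end{aligned} \tag{9}$$
The coefficients are obtained by applying fixed one-sided inverses of $\mathbf B_I$ and $\mathbf A'_I$. Thus each of $\rho,\sigma_z,\tau_z$ is an analytic function on $\mathcal X$ divided by $\beta^{q_0}$. Since $\beta_\emptyset=1$, the empty-word entry of (9) gives
$$\rho(x)+\sum_{z\in I}\sigma_z(x)=0. \tag{10}$$

*Step 2: an identity between the kernels.* We claim that, on $O\times O$,
$$\begin{aligned}\partial k(x,y)={}&\rho(x)k(x,y)+\sum_{z\in I}\sigma_z(x)k(z,y)\\&-k'(x,y)\rho(y)-\sum_{z\in I}k'(x,z)\tau_z(y).\end{aligned} \tag{11}$$
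Suppose not. Choose a general set $J_0\subset O\cap Q$ of $c+2$ points. After clearing denominators, (G3) shows that (11) fails at every pair of distinct points of $J_0$.

By (G1), the matrices $\mathbf A$ and $\mathbf B$ of $f$ on $I\cup J_0$ have full column and row rank, respectively. By (7), (9) and $\mathbf A=\mathbf A'-t\,\partial\mathbf A$, the column space of $\mathbf A$ lies in that of $\mathbf A'$. So $\mathbf A'$ also has full column rank.

Apply (L1) with $N=2$. For large $m$, Lemma 6 applies to $f+g_m$ on its support $I\cup J$, giving $\mathbf S_m$ and $\mathbf T_m$. The limiting matrices $\mathbf B$ and $\mathbf A'$ have full rank. Hence $\mathbf S_m$ and $\mathbf T_m$ converge to the unique solutions of the first two equations in (7), for $f$ on $I\cup J$.

The rows of the limit $\mathbf S$ and the columns of the limit $\mathbf T$ indexed by $J$ are given by (9). The limit of the third equation in (7) is therefore (11) on $J\times J$. Since $|J|\ge2$, this contradicts the choice of $J_0$.

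*Step 3: the multiplier vanishes.* Let $\phi=\sum_x\lambda_xk'(x,\cdot)$ be a finite combination, with $x\in O$, that vanishes on $I$. By (11), almost everywhere,
$$\phi\rho=\sum_x\lambda_x\Big[\rho(x)k(x,\cdot)+\sum_{z\in I}\sigma_z(x)k(z,\cdot)-\partial k(x,\cdot)\Big].$$
The right side is integrable. Rows of $k$ have integral one and rows of $\partial k$ have integral zero, so (10) gives $\int\phi\rho=0$. Completeness of $k'$ and continuity of $\rho$ give $\rho=0$ on $O$.

*Step 4: conclusion.* Equation (11) now reads
$$\partial k(x,y)=\sum_{z\in I}\sigma_z(x)k(z,y)-\sum_{z\in I}k'(x,z)\tau_z(y). \tag{12}$$
Since $O$ is dense, $\partial k$ has finite rank. It is nonzero by Assumption 2. Write $\partial k(x,y)=\sum_i\xi_i(x)\eta_i(y)$, where $(\xi_i)$ and $(\eta_i)$ are bases of $\mathcal C$ and $\mathcal R$.

Admissibility gives finitely supported measures $\mu,\nu$ on $O$ with the following properties. The measure $\mu$ annihilates $k'(\cdot,z)$ and the measure $\nu$ annihilates $k(z,\cdot)$ for all $z\in I$, while
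$$\int\xi_i\,d\mu=\int\eta_i\,d\nu=\delta_{i1}.$$
Integrating (12) against $\mu\otimes\nu$ gives $1=0$. Hence no large set containing $0$ satisfies (5), and Theorem 1 follows. ∎

## Appendix D: Proof of Proposition 2

*Case 1.* Up to nonzero scalar factors, both the rows and the columns indexed by $B$ have the form
$$w(z)e^{\xi^TH(z)},\qquad\xi\in\Xi,$$
with $w>0$ and $H$ analytic and injective. For rows, $H$ is the identity and $\Xi=\Sigma^{-1}F(B)$, which is open by invariance of domain. For columns, $H=\Sigma^{-1}F$ and $\Xi=B$.

Let $H_1$ be the first coordinate of $H$. It is nonconstant because $H$ is an open map. Put
$$\Pi(z)=\prod_{z_0\in I}\big(e^{\epsilon H_1(z)}-e^{\epsilon H_1(z_0)}\big).$$
For small $\epsilon>0$ and all $\xi$ in a smaller open set, $w\Pi e^{\xi^TH}$ belongs to the span and vanishes on $I$. If all these functions integrate to zero against $h$, uniqueness of Laplace transforms and injectivity of $H$ give $\Pi h=0$ almost everywhere. Since $\Pi$ is a nonzero analytic function, $h=0$ almost everywhere.

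*Case 2.* We may assume that $I$ is nonempty. By analyticity, a distribution that annihilates the rows indexed by $B$ annihilates all rows, and so is zero. The span of these rows is therefore dense in $C^1$. Its members that vanish on $I$ are dense in $C^1_I=\{\phi\in C^1:\phi|_I=0\}$.

Finitely many of these members satisfy $\sum_i|\phi_i|\ge\operatorname{dist}(\cdot,I)$. To obtain them, use $d$ functions with independent differentials at each point of $I$, and compactness elsewhere. If $h$ is as in the definition of totality, then $h\operatorname{dist}(\cdot,I)$ is integrable. The functional $\phi\mapsto\int\phi h$ is thus continuous on $C^1_I$ and zero on a dense subspace. Hence $h=0$ almost everywhere. Columns are treated in the same way. ∎

## Appendix E: Proof of Theorem 2

Fix $\omega$. Let $f$ and $g$ be the measures for outputs $1$ and $2$. Put
$$\alpha_0=\pi,\quad\alpha_{i+1}=(\alpha_if)k,\qquad\beta_0=1,\quad\beta_{i+1}=k(\beta_if).$$
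For $0\le i,j\le4c$, the output strings $1^i\,2\,1^j$ and $1^i\,2\,2\,1^j$ have length at most $16D+2$. Their polynomials are
$$\int\alpha_i\beta_j\,dg\qquad\text{and}\qquad\iint\alpha_i(x)k(x,y)\beta_j(y)\,g(dx)g(dy). \tag{13}$$
By Lemmas 1 and 2, it suffices to rule out a large set $Y\subset\mathcal M^2$, containing $0$, on which $\partial$ of all these polynomials vanishes. Property (L1) applies in either coordinate.

We first find $(f,0)\in Y$ for which $\alpha_0,\dots,\alpha_{4c}$ are independent and $\beta_0,\dots,\beta_{4c}$ are independent. Start from $f=0$. By (G2), we can keep the columns indexed by the support independent modulo constants, and the rows independent modulo $\pi$.

Suppose that independence holds up to index $i$. Apply (L1) in the first coordinate, with $N=i+1$ and general points. For large $m$, the functions $\beta_0,\dots,\beta_i$ of the new measure $f$ are independent on its support. The measures $\beta_0f,\dots,\beta_if$ are then independent. Applying $k$ shows that $1,\beta_1,\dots,\beta_{i+1}$ are independent. The same argument applies to the functions $\alpha_i$, completing the induction.

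Apply (L2) at $(f,0)$ to the first family in (13). Lemma 3 gives $\partial(\alpha_i\beta_j)\equiv0$. Taking $j=0$ gives $\partial\alpha_i=0$. Taking $i=0$ then gives $\partial\beta_j=0$.

Choose $c+2$ general points on which $\mathbf A=[\alpha_i(x)]$ has full column rank, $\mathbf B=[\beta_j(x)]$ has full row rank, and $\partial k(x,y)\ne0$ for $x\ne y$. By (L1), there is $(f,g)\in Y$ with $g$ supported on these points and having at least two nonzero weights. Let $\mathbf G$ be its diagonal weight matrix. The second family in (13) gives $\mathbf{AG}(\partial\mathbf K)\mathbf{GB}=0$. Thus $\mathbf G(\partial\mathbf K)\mathbf G=0$, a contradiction. ∎

## Appendix F: Proof of Proposition 4

For output strings $u,w$, including empty ones, let $H(u,w)=\Pr(uw)$. This matrix factors through the transition between the two strings, so its rank is at most $r$. Its entries are continuous in $\theta$ by Scheffé's lemma.

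Let $s\le r$ be its largest rank over the interior of $\Theta$. On some nonempty open set, a fixed $s\times s$ submatrix $\mathbf H_0=[H(u_i,w_j)]$ is invertible. Since $H(\emptyset,\emptyset)=1$, we may take $u_1=w_1=\emptyset$. For each output symbol $y$, put $\mathbf H_y=[\Pr(u_iyw_j)]$, and let $\mathbf h(w)=[\Pr(u_iw)]$. Since $H$ and $\mathbf H_0$ have the same rank,
$$\mathbf h(yw)=\mathbf H_y\mathbf H_0^{-1}\mathbf h(w).$$
The vector $\mathbf h(\emptyset)$ is a column of $\mathbf H_0$, and $\Pr(w)$ is the first entry of $\mathbf h(w)$. The $(R+1)s^2$ entries of $\mathbf H_0,\dots,\mathbf H_R$ therefore determine the output distribution on this open set. If $\theta$ is identifiable, they define a continuous injection. Invariance of domain, used as in [1], gives $D\le(R+1)s^2\le(R+1)r^2$. ∎
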